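\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{convention}{Convention}
\newtheorem{ex}{Example}

\newcommand{\bx}[1]{{[#1]}}
\newcommand{\dm}[1]{\langle #1\rangle}
\newcommand{\lan}{\mathcal{L}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Glob}{\mathsf{Glob}}
\newcommand{\Sq}{\mathsf{Sq}}
\newcommand{\Tw}{\mathsf{Tw}}
\newcommand{\Ruler}{\mathsf{Ruler}}
\newcommand{\same}{\mathsf{same}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\bit}{\mathit{bit}}
\newcommand{\carry}{\mathit{carry}}
\newcommand{\start}{\mathit{start}}
\newcommand{\init}{\mathit{init}}
\newcommand{\blank}{\mathit{blank}}
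\newcommand{\ctl}{\mathit{ctl}}

\begin{document}

\title{Bisimulations between bi-models:\\ the cost of iterating meta-modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burrieza, Soler-Toscano and Yuste-Ginel add to basic modal logic a modality for a given bisimulation between two Kripke models, and show that satisfiability stays in PSPACE. The result is again a modal logic, with bisimulations of its own, so the construction can be repeated. We determine what this costs. First, we axiomatise the logic obtained after $n$ steps. Second, we prove that over arbitrary Kripke frames its satisfiability problem is PSPACE-complete for $n\le 2$ and TOWER-complete, hence decidable but not elementary, for every $n\ge 3$. Third, over transitive frames and over preorders, satisfiability is decidable exactly when $n\le 2$. The same threshold governs global consequence (with empty bisimulations allowed), even over arbitrary frames. The lower bounds hold although every bisimulation preserves all atoms and no path crosses the same bisimulation twice.
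\end{abstract}

\sloppy

\section{Introduction}

Modal languages are used to describe many kinds of mathematical structure, and some of these structures come from the theory of modal logic itself. Burrieza, Soler-Toscano and Yuste-Ginel \cite{BSY} call the resulting subject \emph{meta-modal logic} and develop it for bisimulations. Their \emph{bi-models} consist of two Kripke models and a bisimulation from the first to the second. Their language has the usual $\square$ and a modality $\bx{b}$ that follows the bisimulation. They axiomatise this logic and prove it PSPACE-complete, like the basic logic $K$.

A bi-model is itself a Kripke model, with two relations. To do the model theory of the new language one needs bisimulations between bi-models, and these can be brought into the object language in the same way. After $n$ such steps we have $2^n$ Kripke models and $n$ bisimulation modalities. The first step has no computational cost. \emph{Does the same hold for the later ones?} To our knowledge, the question has not been raised before.

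One might expect a positive answer. A bisimulation preserves every formula of the previous level, so each new modality only reveals whether a corresponding state exists. Moreover, none of the new relations can be followed twice. We show that the answer is positive for the second step and negative from the third on.

We make three contributions. First, we give a sound and strongly complete calculus for each level (Theorem~\ref{thm:complete}). Second, we determine the complexity of every level over arbitrary frames (Theorem~\ref{thm:main}). Third, we locate the border of decidability for global consequence and for the frames of $K4$ and $S4$ (Theorems~\ref{thm:dec} and~\ref{thm:undec}). We allow empty bisimulations, which does not affect satisfiability. The algorithmic results are these:

\begin{center}
\begin{tabular}{l|c|c}
 & levels $0,1,2$ & each level $n\ge 3$\\ \hline
satisfiability over $K$ & PSPACE-complete & TOWER-complete\\
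satisfiability over $K4$, $S4$ & decidable & undecidable\\
global consequence over $K$, $K4$, $S4$ & decidable & undecidable
\end{tabular}
\end{center}

Our method rests on two observations. The first is that one extra bisimulation cancels atomic harmony: over $K$, level $n+1$ is computationally equivalent to level $n$ with arbitrary valuations. The second is that a bisimulation between bi-models creates a square of states, and that going round this square need not bring the \emph{successors} of a state back to themselves. It may permute them. The permutation then behaves like an unbounded time axis, on which we can run counters and machines.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:logic} defines the hierarchy and its calculi, and Section~\ref{sec:completeness} proves completeness. Section~\ref{sec:complexity} treats satisfiability over arbitrary frames, and Section~\ref{sec:global} treats global consequence and transitive frames. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

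\section{Background}\label{sec:background}

We work with Kripke models $(W,R_0,\dots,R_n,V)$ over a denumerable set of atoms. We use the standard facts about generated submodels, disjoint unions, bounded morphisms and canonical models \cite{BRV}. A \emph{path} may use any of the relations, and $R;S$ denotes $R$ followed by $S$. An atom is \emph{persistent} if its truth set is closed under $R_0$.

\begin{definition}[Zigzags and bisimulations]
A relation $Z$ is a \emph{zigzag} for a relation $R$ if the following hold whenever $wZw'$:
\begin{itemize}
\item if $wRv$, then $w'Rv'$ and $vZv'$ for some $v'$ \emph{(\textsf{forth})};
\item if $w'Rv'$, then $wRv$ and $vZv'$ for some $v$ \emph{(\textsf{back})}.
\end{itemize}
A \emph{bisimulation} between two models is a relation from the first to the second that is a zigzag for every $R_i$ of their disjoint union and links only states with the same atoms \emph{(\textsf{atomic harmony})}.
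\end{definition}

Bisimilar states satisfy the same modal formulas. Zigzags for $R$ are closed under union, composition and converse. They are also zigzags for the transitive and the reflexive-transitive closure of $R$.

For a normal unimodal logic $\Lambda$, a model is \emph{over $\Lambda$} if $(W,R_0)$ validates $\Lambda$. The frames of $K4$ are the transitive ones and those of $S4$ are the preorders. The frames of $GL$ and of $Grz$ are, respectively, the strict and the reflexive partial orders without infinite strictly ascending chains.

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class TOWER consists of the problems decidable in space $\mathrm{tow}(e(m))$ on inputs of length $m$, for some elementary function $e$. Hardness refers to elementary reductions, and no TOWER-hard problem is elementary \cite[Section 3.1]{Schmitz}.

\section{A hierarchy of meta-modal logics}\label{sec:logic}

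\subsection{Syntax}

\begin{definition}
The language $\lan_n$ is given by
\[
A::=p\mid\bot\mid(A\to A)\mid\bx{i}A\qquad(0\le i\le n).
\]
\end{definition}

We write $\dm{i}$ for the dual of $\bx{i}$, and $\square,\lozenge$ for $\bx{0},\dm{0}$. Thus $\lan_0$ is the basic modal language, and $\lan_1$ is the language of \cite{BSY} with $\bx{1}$ for $\bx{b}$. The \emph{$\square$-depth} of a formula counts nestings of $\square$ only. We put $\bx{i}^{\le d}A=\bigwedge_{k\le d}\bx{i}^kA$.

\subsection{Semantics}

\begin{definition}[Iterated bi-models]
An \emph{iterated bi-model of level $0$} is a Kripke model $(W,R_0,V)$. One of \emph{level $n+1$} is the disjoint union of two iterated bi-models of level $n$, together with a bisimulation $R_{n+1}$ from the first to the second. The modality $\bx{i}$ is interpreted by $R_i$.
\end{definition}

\begin{convention}
Unlike \cite{BSY}, we allow bisimulations to be empty. This does not affect satisfiability or local consequence. One can add an isolated state without true atoms (reflexive, if the frame class requires it) to each of the $2^n$ components, and link these states as the vertices of a cube.
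\end{convention}

\begin{definition}[Decision problems]
A \emph{model of a pair} $(A,B)$ is a model in which $A$ is true somewhere and $B$ is true everywhere. The problem $\Glob_n(\Lambda)$ asks whether a given pair of $\lan_n$-formulas has an iterated bi-model of level $n$ over $\Lambda$. The satisfiability problem $\Sat_n(\Lambda)$ is the case $B=\top$.
\end{definition}

So $(A,B)$ has no model exactly when $\neg A$ is a global consequence of $B$.

\subsection{Some basic model theory}

It is convenient to forget the division into components.

\begin{definition}[Free and harmonic models]
A \emph{frame of level $n$} is a frame $(W,R_0,\dots,R_n)$ in which $R_j$ is a zigzag for $R_i$ whenever $i<j$, and $R_j;R_j=\emptyset$ whenever $j\ge1$. A \emph{free model of level $n$} is such a frame with an arbitrary valuation. For a set $P$ of atoms, the model is \emph{$P$-free} if states linked by any of $R_1,\dots,R_n$ agree on the atoms outside $P$. It is \emph{harmonic} if it is $\emptyset$-free.
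\end{definition}

\begin{lemma}[Sorting]\label{lem:sort}
In a frame of level $n$, every path can be replaced by one with the same endpoints and the same number of steps of each kind, in which the indices do not decrease. In particular, for $j\ge1$ no path has two $R_j$-steps.
\end{lemma}

\begin{proof}
For $i<j$, \textsf{back} says that $R_j;R_i\subseteq R_i;R_j$. Apply this until the path is sorted, and use $R_j;R_j=\emptyset$.
\end{proof}

\begin{proposition}\label{prop:flat}
Every iterated bi-model of level $n$ is a harmonic model of level $n$. Every harmonic model of level $n$ over $\Lambda$ is a bounded morphic image of an iterated bi-model of level $n$ over $\Lambda$.
\end{proposition}

\begin{proof}
The first claim is immediate by induction on $n$. For the second, let $W_J$, for $J\subseteq\{1,\dots,n\}$, be the set of states from which no path has an $R_j$-step with $j\in J$. The endpoint of a path with the greatest number of steps in $R_1,\dots,R_n$ lies in every $W_J$, so these sets are non-empty. Each $W_J$ is closed under $R_0$. If $w\in W_J$ and $wR_jv$ with $j\ge1$, then $j\notin J$, and $v\in W_{J\cup\{j\}}$ by Lemma~\ref{lem:sort}.

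Take as states the pairs $(w,J)$ with $w\in W_J$, carrying the atoms of $w$. Put $(w,J)R_0(v,J)$ if $wR_0v$, and $(w,J)R_j(v,J\cup\{j\})$ if $wR_jv$ and $j\ge 1$. Every edge leaving $w$ lifts to an edge leaving $(w,J)$, so the projection is a bounded morphism. It is onto because $W_\emptyset=W$. The set at the end of a lifted path does not depend on the order of the steps, so \textsf{forth} and \textsf{back} lift too. Splitting the states according to whether $n\in J$, then whether $n-1\in J$, and so on, exhibits an iterated bi-model. Its $R_0$-frame is a disjoint union of generated subframes of $(W,R_0)$, and so validates $\Lambda$.
\end{proof}

Hence our decision problems may be posed for harmonic models. For $m\le n$, a pair from $\lan_m$ has a harmonic model of level $m$ over $\Lambda$ iff it has one of level $n$: add empty relations, or forget relations. So upper bounds pass down the hierarchy and lower bounds pass up.

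\begin{ex}
At level $1$, all instances of $\dm{1}A\to\bx{1}A$ are valid, by the translation in \cite[Section 5]{BSY}. At level $2$ this fails. Take four states without true atoms whose only edges are $wR_1u$, $wR_1v$ and $uR_2u'$. This model is harmonic, and $w\models\dm{1}\dm{2}\top\land\dm{1}\neg\dm{2}\top$. Thus $\dm{2}\top$ acts as an atom that $R_1$ need not respect.
\end{ex}

Call a formula \emph{universal} if it is equivalent to one built from literals by $\land$, $\lor$ and boxes.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $A\in\lan_n$ have $\square$-depth at most $d$.
\begin{enumerate}
\item If $A$ has a harmonic model of level $n$, it has one whose paths have length at most $d+n$.
\item If $H\in\lan_n$ is universal, then $(A,H)$ has a free model of level $n$ iff the formula $A\land\square^{\le d}\bx{1}^{\le1}\cdots\bx{n}^{\le1}H$ has one.
\end{enumerate}
\end{lemma}

\begin{proof}
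Fix a state $w_0$ of a free model. Take the pairs $(w,k)$ such that $k\le d$ and some path from $w_0$ to $w$ has exactly $k$ steps in $R_0$. Give $(w,k)$ the atoms of $w$. Among these pairs, put $(w,k)R_0(v,k+1)$ if $wR_0v$, and $(w,k)R_j(v,k)$ if $wR_jv$ and $j\ge1$. The two paths in an instance of \textsf{forth} or \textsf{back} have the same number of $R_0$-steps, so the result is a free model of level $n$. It is harmonic if the original is, and its paths have length at most $d+n$. By induction on formulas, $(w,k)$ and $w$ agree on formulas of $\square$-depth at most $d-k$. This gives item 1.

In item 2, the direction from left to right is clear. If the displayed formula holds at $w_0$, then by Lemma~\ref{lem:sort} we have $w\models H$ for each pair $(w,k)$. The projection preserves edges and literals, and $H$ is universal, so $(w,k)\models H$.
\end{proof}

\subsection{Axiom system}

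For $\Lambda\in\{K,K4,S4\}$, the calculus $\mathsf L_n(\Lambda)$ has all tautologies, the $K$-scheme for each $\bx{i}$, the axiom schemes of $\Lambda$ for $\square$, and the following schemes for $0\le i<j\le n$:
\begin{center}
\fbox{\begin{tabular}{ll}
\textbf{(FORTH)} & $\dm{i}\bx{j}A\to\bx{j}\dm{i}A$\\
\textbf{(BACK)} & $\dm{j}\dm{i}A\to\dm{i}\dm{j}A$\\
\textbf{(HARM)} & $l\to\bx{j}l$, for literals $l$\\
\textbf{(NTS)} & $\bx{j}\bx{j}\bot$
\end{tabular}}
\end{center}
Its rules are modus ponens and necessitation for each $\bx{i}$. Up to an equivalent form of (FORTH), $\mathsf L_1(K)$ is the calculus $\mathsf L_B$ of \cite{BSY}.

\section{Soundness and completeness}\label{sec:completeness}

\begin{theorem}[Strong completeness]\label{thm:complete}
For every $n$ and every $\Lambda\in\{K,K4,S4\}$, the calculus $\mathsf L_n(\Lambda)$ is sound and strongly complete for local consequence in iterated bi-models of level $n$ over $\Lambda$.
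\end{theorem}

\begin{proof}
Omitting (HARM) leaves a normal logic axiomatised by Sahlqvist formulas, whose first-order correspondents define the frames of level $n$ over $\Lambda$. Since (HARM) is valid in harmonic models, soundness follows. By Sahlqvist's theorem \cite{BRV}, the canonical frame of this normal logic is a frame of level $n$ over $\Lambda$. The maximal consistent sets containing all theorems of $\mathsf L_n(\Lambda)$ form a generated submodel of the canonical model, because those theorems are closed under necessitation. This submodel is harmonic by (HARM), and it satisfies every $\mathsf L_n(\Lambda)$-consistent set. Now apply Proposition~\ref{prop:flat}.
\end{proof}

\section{Decidability and complexity}\label{sec:complexity}

This section determines the complexity of $\Sat_n(K)$ for every $n$.

\subsection{Trading harmony for a bisimulation}

Let $\M$ be a harmonic model of level $n$, and let $E$ be a set of states closed under $R_0,\dots,R_n$. We form $\M\oplus E$ by adding a disjoint copy of the submodel on $E$ and letting $R_{n+1}$ link each state of $E$ to its copy. This is a harmonic model of level $n+1$, over the same logics as $\M$, in which $\dm{n+1}\top$ holds exactly on $E$.

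Our first translation extends that of \cite[Section 5]{BSY}. Given $A,B\in\lan_{n+1}$, take a fresh atom $e$. Let $\tau_2$ replace each maximal subformula $\bx{n+1}C$ by $\top$, and let $\tau_1$ replace it by $e\to\tau_2C$. Let $H$ be the conjunction of the formulas $e\to\bx{i}e$ for $0\le i\le n$, and $l\to\bx{j}l$ for $1\le j\le n$ and literals $l$ over the atoms of $A$ and $B$.

\begin{lemma}[Removing a bisimulation]\label{lem:down}
The pair $(A,B)$ has a harmonic model of level $n+1$ over $\Lambda$ iff
\[
\bigl(\tau_1A,\ H\land\tau_1B\land(e\to\tau_2B)\bigr)
\]
has a free model of level $n$ over $\Lambda$.
\end{lemma}

\begin{proof}
Consider a harmonic model of level $n+1$ and a formula $C$ without $e$. Suppose $wR_{n+1}u$. By Lemma~\ref{lem:sort}, no path from $u$ has an $R_{n+1}$-step, so $u\models C\leftrightarrow\tau_2C$. Since $R_{n+1}$ preserves $\lan_n$-formulas,
\begin{equation}\label{eq:tau}
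u\models C\quad\text{iff}\quad w\models\tau_2C .
\end{equation}
It follows that $C$ and $\tau_1C$ are equivalent at all states once $e$ is interpreted as the domain of $R_{n+1}$.

Given a harmonic model of $(A,B)$, interpret $e$ in this way and forget $R_{n+1}$. Then $H$ holds everywhere by \textsf{forth} and harmony. The other requirements follow from the previous paragraph.

Conversely, take a free model of the displayed pair and let $E$ be the truth set of $e$. Make all atoms not occurring in $A,B$ false. By $H$, the result is a harmonic model $\M$ in which $E$ is closed under all relations. Apply the first paragraph to $\M\oplus E$. It shows that $A$ holds somewhere, that $B$ holds at the old states, and, by \eqref{eq:tau}, that $B$ holds at the copies.
\end{proof}

For the opposite translation, we must encode an arbitrary valuation by the single closed set $E$. Let $A,B\in\lan_n$, let $P$ be a finite set of atoms, and put $I=(P\cup\{\ast\})\times\{0,\dots,n\}$. Take fresh atoms $g$ and $\ell_\sigma$ for $\sigma\in I$, and let
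\[
F_\sigma=\square(\ell_\sigma\to\dm{n+1}\top).
\]
The translation $C^\circ$ fixes the atoms outside $P$, commutes with the Booleans and with $\bx{1},\dots,\bx{n}$, and satisfies
\[
p^\circ=\bigvee_{k\le n}(F_{p,k}\land\neg F_{\ast,k})\quad(p\in P),
\qquad(\square C)^\circ=\square(g\to C^\circ).
\]

\begin{lemma}[Adding a bisimulation]\label{lem:up}
The pair $(A,B)$ has a $P$-free model of level $n$ iff $(g\land A^\circ,\ g\to B^\circ)$ has a harmonic model of level $n+1$. If the former model is over $\Lambda\in\{GL,Grz\}$ and the atoms of $P$ are persistent in it, then the latter can be chosen over $\Lambda$.
\end{lemma}

\begin{proof}
$(\Leftarrow)$ Restrict $R_0,\dots,R_n$ to the truth set of $g$. By harmony, this set is closed under $R_1,\dots,R_n$ and their converses, so it contains all witnesses required by \textsf{forth} and \textsf{back}. Interpret each $p\in P$ by the truth set of $p^\circ$. We obtain a $P$-free model in which, by induction, $C$ holds exactly where $C^\circ$ held before.

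$(\Rightarrow)$ Let $W$ be the domain of the given model. Let $\mathrm{rk}(w)$ be the greatest number of steps in $R_1,\dots,R_n$ on a path ending at $w$. By Lemma~\ref{lem:sort}, $\mathrm{rk}(w)\le n$. The rank does not decrease along $R_0$, and it strictly increases along the other relations. Put
\[
X_{\ast,k}=\{w:\mathrm{rk}(w)>k\},\qquad
X_{p,k}=X_{\ast,k}\cup\{w\in V(p):\mathrm{rk}(w)\ge k\}.
\]
Each $X_\sigma$ is closed under $R_1,\dots,R_n$, and $V(p)=\bigcup_k(X_{p,k}\setminus X_{\ast,k})$.

Add a new state $(w,\sigma)$ for each $w\in W$ and $\sigma\in I$. Put $wR_0(w,\sigma)$, and put $(w,\sigma)R_j(v,\sigma)$ whenever $wR_jv$ and $j\ge1$. The new states have no $R_0$-successors, and each $W\times\{\sigma\}$ is a copy of $(W,R_1,\dots,R_n)$. Moreover, if $wR_jv$, then $R_j$ matches the new $R_0$-successors of $w$ with those of $v$. So we still have a frame of level $n$.

Make $g$ true exactly on $W$ and $\ell_\sigma$ exactly on $W\times\{\sigma\}$. Make the atoms of $P$ false, and keep the truth sets of the other atoms. This model $\M$ is harmonic, and $E=\{(w,\sigma):w\in X_\sigma\}$ is closed under all its relations. In $\M\oplus E$, a state $w\in W$ satisfies $F_\sigma$ iff $w\in X_\sigma$. Hence it satisfies $p^\circ$ iff it originally satisfied $p$. Induction extends this to all subformulas of $A$ and $B$.

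For the last claim, replace $R_0$ in $\M$ by its transitive closure (for $GL$) or its reflexive-transitive closure (for $Grz$). Zigzags are preserved and $E$ remains closed. We have only added maximal points to the original order, so the frame validates $\Lambda$. Now $w\models F_\sigma$ iff $w$ and all its original $R_0$-successors lie in $X_\sigma$. By persistence $X_\sigma$ is closed under $R_0$, so this is again equivalent to $w\in X_\sigma$.
\end{proof}

\begin{theorem}[Shift]\label{thm:shift}
For each fixed $n$, the problem $\Sat_{n+1}(K)$ and satisfiability in free models of level $n$ reduce to each other in polynomial time.
\end{theorem}

\begin{proof}
Take $B=\top$. In one direction use Lemma~\ref{lem:down} and then Lemma~\ref{lem:trunc}(2), noting that $H$ is universal. In the other use Lemma~\ref{lem:up}, with $P$ the set of atoms of $A$; the remaining atoms may be assumed false.
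\end{proof}

\subsection{Upper bounds}

\begin{proposition}\label{prop:pspace}
$\Sat_2(K)$ is in PSPACE.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:shift}, it suffices to decide whether $A\in\lan_1$ has a free model of level $1$. Let $d$ be the $\square$-depth of $A$. Let $\Sigma$ be its set of subformulas, and $\Sigma_k$ the set of those of $\square$-depth at most $k$.

A \emph{$k$-star} is a tuple $(t_0,\dots,t_m)$ of subsets of $\Sigma_k$, with $m\ge0$. It is \emph{realisable} if some free model of level $1$ has states $w_0,\dots,w_m$ such that $w_0R_1w_i$ for $i\ge1$ and $t_i=\{C\in\Sigma_k:w_i\models C\}$ for all $i$. It is \emph{saturated} if each $t_i$ respects the Boolean connectives and the following hold for all $\bx{1}C\in\Sigma_k$:
\begin{itemize}
\item $\bx{1}C\in t_i$ for all $i\ge1$;
\item $\bx{1}C\in t_0$ iff $C\in t_i$ for all $i\ge1$.
\end{itemize}
We claim that a $k$-star is realisable iff appending at most $|\Sigma|$ entries yields a saturated $k$-star $(t_0,\dots,t_m)$ with this property:
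\begin{quote}
for all $i\le m$ and $\square C\in\Sigma_k\setminus t_i$, there is a realisable $(k-1)$-star $(s_0,\dots,s_m)$ with $C\notin s_i$ and $\{D:\square D\in t_j\}\subseteq s_j$ for all $j\le m$.
\end{quote}

Given a realisation, append a witness for each $\bx{1}C\in\Sigma_k$ false at $w_0$. The extended star is saturated. If $w_i\not\models\square C$, choose an $R_0$-successor $v_i$ refuting $C$. If $i\ge1$, \textsf{back} gives $v_0$ with $w_0R_0v_0R_1v_i$. Then \textsf{forth} gives, for each remaining $j$, a state $v_j$ with $w_jR_0v_j$ and $v_0R_1v_j$. These states realise the required $(k-1)$-star.

Conversely, take the disjoint union of models realising the $(k-1)$-stars. Add states $w_0,\dots,w_m$, give $w_j$ the atoms in $t_j$, and put $w_0R_1w_j$ for $j\ge1$. For each realising tuple $(v_0,\dots,v_m)$, put $w_jR_0v_j$ for all $j$. These tuples witness \textsf{forth} and \textsf{back} for the new links. By induction on $C\in\Sigma_k$, we have $w_j\models C$ iff $C\in t_j$. This proves the claim.

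Now guess a $d$-star $(t_0)$ with $A\in t_0$ and test it by the claim, making the recursive calls one at a time. The recursion has depth at most $d+1$, and each star has at most $1+(d+1)|\Sigma|$ entries. So the procedure runs in nondeterministic polynomial space, and Savitch's theorem applies.
\end{proof}

\begin{proposition}\label{prop:tower}
For every $n$, each satisfiable $\lan_n$-formula has a finite harmonic model of level $n$, and $\Sat_n(K)$ is in TOWER.
\end{proposition}

\begin{proof}
Let $A$ be satisfiable, with $\square$-depth $d$ and $a$ atoms. By Lemma~\ref{lem:trunc}(1), it has a harmonic model whose paths have length at most $d+n$ and in which all other atoms are false. Take the quotient by bisimilarity. It is a bounded morphic image, so it satisfies $A$ and its frame validates (FORTH), (BACK) and (NTS). It is also harmonic.

Let $c_h$ count the classes from which all paths have length at most $h$. Then $c_0\le2^a$ and $c_{h+1}\le2^{a+(n+1)c_h}$. So the quotient has at most $\mathrm{tow}(O(|A|+n))$ states, and exhaustive search stays within TOWER.
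\end{proof}

\subsection{Twisted squares}

Let $Q$ be a finite set of atoms. Give each $q\in Q$ its own \emph{twin} $q^+\notin Q$, write $Q^+$ for the set of twins, and put $(\neg q)^+=\neg q^+$.

\begin{definition}[Loop models]
A \emph{loop model} is a Kripke model $(U,R_0,V)$ with a state $u_\ast$ and a zigzag $S$ for $R_0$ such that $u_\ast Su_\ast$ and, whenever $uSv$:
\begin{itemize}
\item $u\models q^+$ iff $v\models q$, for all $q\in Q$;
\item $u$ and $v$ agree on the atoms outside $Q\cup Q^+$.
\end{itemize}
It is a loop model \emph{of} $(A,B)$ if $A$ holds at $u_\ast$ and $B$ holds everywhere. It is \emph{tidy} if $S$ is the graph of an automorphism of $(U,R_0)$ and $U\setminus\{u_\ast\}$ is closed under $R_0$.
\end{definition}

Take a fresh atom $o$ and let $P=Q\cup Q^+\cup\{o\}$. With $l$ ranging over the literals over $Q$, define
\begin{align*}
\Sq={}&\dm{1}\top\land\dm{2}\top\land\bx{1}o\land\bx{2}o\land\bx{1}\bx{2}o,\\
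\Tw={}&(o\to\square o)\land\bigwedge_l\bigl(l^+\to\bx{1}(o\to\bx{2}(o\to l))\bigr)\\
&\land\bigwedge_l\bigl(l\to\bx{2}(o\to\bx{1}(o\to l))\bigr).
\end{align*}
Note that $\Tw$ is universal.

\begin{lemma}[Twisting]\label{lem:twist}
Let $A,B\in\lan_0$ not contain $o$.
\begin{enumerate}
\item If $(A\land\Sq,\ B\land\Tw)$ has a $P$-free model of level $2$, then $(A,B)$ has a loop model.
\item If $(A,B)$ has a tidy loop model over $\Lambda$, then $(A\land\Sq,\ B\land\Tw)$ has a $P$-free model of level $2$ over $\Lambda$. If the atoms of $Q\cup Q^+$ are persistent in the former, the atoms of $P$ are persistent in the latter.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $u_\ast\models A\land\Sq$, and choose $y,z$ with $u_\ast R_1y$ and $u_\ast R_2z$. By \textsf{forth}, there is $t$ with $yR_2t$ and $zR_1t$. All of $y,z,t$ satisfy $o$. Let $R_j^o$ consist of the $R_j$-edges whose target satisfies $o$. Since $o$ is persistent, $R_1^o$ and $R_2^o$ are zigzags for $R_0$. Hence so is
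\[
S=(R_1^o;R_2^o);(R_2^o;R_1^o)^{-1},
\]
and $t$ witnesses $u_\ast Su_\ast$. If $uSv$ is witnessed by $t'$, then $\Tw$ gives $u\models q^+$ iff $t'\models q$ iff $v\models q$. Moreover, $u$ and $v$ agree on the atoms outside $P$. Forget $R_1,R_2$ and make $o$ false everywhere.

2. Let $f$ be the automorphism, so that $f(u_\ast)=u_\ast$. Take four copies of $(U,R_0,V)$, tagged $00,10,01,11$, and make $o$ true on them. Take two copies of the generated submodel on $U\setminus\{u_\ast\}$, tagged $10',11'$, and make $o$ false on them. Add the following edges:
\[
\begin{array}{c|l|l}
 & \text{for all }u\in U & \text{for }u\ne u_\ast\text{ only}\\ \hline
R_1 & (u,00)\to(u,10) & (u,00)\to(u,10')\\
    & (u,01)\to(u,11) & (u,01)\to(u,11')\\ \hline
R_2 & (u,00)\to(u,01) & (u,10)\to(u,11')\\
    & (u,10)\to(f(u),11) & (u,10')\to(u,11)
\end{array}
\]
Each of the eight entries is an isomorphism between $R_0$-generated subframes and preserves the atoms outside $P$. So $R_1$ and $R_2$ are zigzags for $R_0$ that preserve those atoms. Clearly $R_1;R_1=R_2;R_2=\emptyset$.

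To see that $R_2$ is a zigzag for $R_1$, we need only check the links $(u,00)R_2(u,01)$, as neither end of any other link has an $R_1$-successor. For $u\ne u_\ast$, the successors are matched by $(u,10)R_2(u,11')$ and $(u,10')R_2(u,11)$. For $u=u_\ast$, each side has one successor, and the two are linked because $f(u_\ast)=u_\ast$.

The $R_0$-frame is a disjoint union of generated subframes of $(U,R_0)$, so it validates $\Lambda$. The formula $B$ holds everywhere, and $A\land\Sq$ holds at $(u_\ast,00)$. The atom $o$ is persistent. The only paths relevant to the other conjuncts of $\Tw$ are
\[
(u,00)\,R_1\,(u,10)\,R_2\,(f(u),11)\quad\text{and}\quad(u,00)\,R_2\,(u,01)\,R_1\,(u,11),
\]
so $\Tw$ holds everywhere. Persistence is inherited by each copy.
\end{proof}

The primed copies supply the witnesses that \textsf{forth} and \textsf{back} demand away from $u_\ast$. This is what leaves the unprimed square free to twist.

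\subsection{The lower bound}

A \emph{line} in a loop model is a sequence $(u_i)_{i\in\Z}$ with $u_iSu_{i+1}$ for all $i$. It \emph{obeys} a formula that holds at all its states. Along a line, $q^+$ means ``$q$ holds at the next position''. The constant sequence $u_\ast$ is a line.

\begin{lemma}[Lifting]\label{lem:lift}
If $(u_i)$ is a line and $u_mR_0v$, then there is a line $(v_i)$ with $v_m=v$ and $u_iR_0v_i$ for all $i$.
\end{lemma}

\begin{proof}
Use \textsf{forth} repeatedly for $i>m$, and \textsf{back} for $i<m$.
\end{proof}

Let $N_0=1$ and $N_{k+1}=N_k2^{N_k}$, so that $N_k\ge\mathrm{tow}(k)$. We build clocks of period $N_k$ by the yardstick method \cite{Stockmeyer,HV}: clocks of one period measure the blocks of a binary counter, which provides a clock of the next period. In this subsection, $Q$ consists of all the atoms introduced below, and all of them are distinct. The formula
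\[
\same(A,G,B)=(A\to\square(G\to B))\land(\neg A\to\square(G\to\neg B))
\]
says that $B$ has, at every successor satisfying $G$, the value that $A$ has here. Let $D$ be a finite set of atoms, each $p\in D$ having two companions $\hat p$ and $\bar p$. Put
\begin{align*}
\Ruler(D)={}&\lozenge\tick\land\lozenge\sel\land\square(\sel\leftrightarrow\sel^+)\land\same(\mrk,\sel,\tick)\\
&\land\bigwedge_{p\in D}\square\bigl(\tick\lor(\bar p\leftrightarrow\bar p^+)\bigr)\\
&\land\bigwedge_{p\in D}\bigl(\same(p,\tick,\bar p)\land\same(\hat p,\tick,\bar p^+)\bigr).
\end{align*}
Define $C_0=\tick$ and
\begin{align*}
C_{k+1}={}&\square C_k\land\Ruler(\{\bit\})\land\bigl(\carry^+\leftrightarrow(\mrk^+\lor(\bit\land\carry))\bigr)\\
&\land\bigl(\widehat{\bit}\leftrightarrow(\bit\leftrightarrow\neg\carry)\bigr)\land\bigl(\tick\leftrightarrow(\mrk^+\land\bit\land\carry)\bigr).
\end{align*}
The length of $C_k$ is linear in $k$.

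A \emph{trace} is a map $\alpha\colon\Z\to2^Q$; every line has one. A trace is \emph{$(k,D)$-correct} if $\mrk$ holds exactly on one residue class modulo $N_k$, and
\[
\hat p\in\alpha(i)\iff p\in\alpha(i+N_k)\qquad(p\in D,\ i\in\Z).
\]

\begin{lemma}[Clocks are exact]\label{lem:exact}
In every loop model, for all $k$:
\begin{enumerate}
\item on a line obeying $C_k$, the atom $\tick$ holds exactly on one residue class modulo $N_k$;
\item a line obeying $\square C_k\land\Ruler(D)$ has a $(k,D)$-correct trace.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is clear for $k=0$. Assume item 1 for $k$, and let $(u_i)$ be as in item 2. Every line obtained from it by Lemma~\ref{lem:lift} obeys $C_k$.

First lift it through a successor of $u_0$ satisfying $\sel$. The lifted line $(v_i)$ satisfies $\sel$ throughout, so $u_i\models\mrk$ iff $v_i\models\tick$. This gives the condition on $\mrk$.

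Next fix $i$, and lift the line through a successor of $u_i$ satisfying $\tick$. The new line $(v_j)$ ticks at $i$ and $i+N_k$ and nowhere in between. Hence $\bar p$ is constant on $v_{i+1},\dots,v_{i+N_k}$, and
\[
u_i\models\hat p\iff v_i\models\bar p^+\iff v_{i+N_k}\models\bar p\iff u_{i+N_k}\models p.
\]
This proves item 2 for $k$.

Finally, let a line obey $C_{k+1}$. By item 2, the marks cut it into blocks of length $N_k$, each beginning with a mark. Read $\bit$ on a block as a binary numeral, least significant digit first. The atom $\carry$ holds at a position iff all earlier digits of its block are $1$. A digit changes from one block to the next iff $\carry$ holds there. So consecutive blocks count upwards modulo $2^{N_k}$. The atom $\tick$ holds exactly at the last positions of the all-ones blocks, and these form a residue class modulo $N_{k+1}$.
\end{proof}

To build models, consider a finite rooted tree $T$ with a trace $\alpha_a$ at each node $a$. On $T\times\Z$, put $(a,i)R_0(b,i)$ when $b$ is a child of $a$. Make $q$ true at $(a,i)$ iff $q\in\alpha_a(i)$, make $q^+$ true there iff $q\in\alpha_a(i+1)$, and make all other atoms false. Add a state $u_\ast$ without true atoms whose successors are the states $(\mathrm{root},i)$. The shift $(a,i)\mapsto(a,i+1)$, extended to fix $u_\ast$, makes this a tidy loop model. We say that the tree \emph{obeys} a formula if all the states $(\mathrm{root},i)$ satisfy it.

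\begin{lemma}[Clocks exist]\label{lem:exist}
For all $k$:
\begin{enumerate}
\item for each residue class $\rho$ modulo $N_k$, some tree obeys $C_k$ and has $\tick$ in its root trace exactly on $\rho$;
\item each $(k,D)$-correct trace $\alpha$ is the root trace of a tree obeying $\square C_k\land\Ruler(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, a single node gives item 1. Assume item 1 for $k$. Take a root with trace $\alpha$ and attach, for each class $\rho$, a subtree given by item 1. Change the root trace of that subtree as follows.
\begin{itemize}
\item The atom $\sel$ holds always if $\rho$ is the class of the marks of $\alpha$, and never otherwise.
\item For $p\in D$, the atom $\bar p$ holds at $i$ iff $p\in\alpha(i')$, where $i'$ is the least element of $\rho$ with $i'\ge i$.
\end{itemize}
These atoms and their twins occur in $C_k$ only under a modality, so each subtree still obeys $C_k$. At each position some child ticks, and one child is always selected and ticks exactly at the marks. If $i\notin\rho$, then $(i+1)'=i'$. If $i\in\rho$, then $i'=i$ and $(i+1)'=i+N_k$. Since $\alpha$ is correct, all conjuncts of $\Ruler(D)$ hold. This proves item 2 for $k$.

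For item 1 at $k+1$, write the numerals modulo $2^{N_k}$ in cyclic order on consecutive blocks of length $N_k$. Define $\mrk$, $\carry$ and $\tick$ as described in the previous proof, and let $\widehat{\bit}$ be the digit $N_k$ positions later. Shift this trace so that it ticks on $\rho$, and apply item 2 with $D=\{\bit\}$.
\end{proof}

\begin{proposition}\label{prop:hard}
$\Sat_3(K)$ is TOWER-hard.
\end{proposition}

\begin{proof}
An instance of our source problem is a deterministic one-tape Turing machine and a number $k\ge1$ in unary. It is \emph{positive} if the machine, started on the leftmost of $N_k-1$ blank cells, runs forever without leaving them. This problem is TOWER-hard. Indeed, given a decider using space $\mathrm{tow}(e(m))$ and an input, we take a machine that writes the input, simulates the decider, loops on acceptance and halts on rejection. A sufficient $k$ is elementary in the length of the input.

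Fix an instance and put $N=N_k$. A configuration is a word of length $N-1$ made of tape symbols and one \emph{head symbol}, that is, a pair of a state and a tape symbol. Let $h_0$ be the initial head symbol. Let $\Gamma$ consist of the tape symbols, the head symbols and a separator $\#$.

There is a local rule $\delta\colon\Gamma^3\to\Gamma$ with the following property. If the machine steps from $\kappa$ to $\kappa'$ within the cells, each symbol of $\kappa'$ is the value of $\delta$ on the corresponding symbol of $\#\kappa\#$ and its two neighbours. Call a pair of adjacent symbols \emph{bad} if it contains a head symbol with no instruction, or consists of $\#$ and a head symbol about to move onto it. So the machine has a step from $\kappa$ within the cells iff $\#\kappa\#$ contains no bad pair.

Regard each $a\in\Gamma$ as an atom, with a further companion $\tilde a$ meaning ``$a$ held at the previous position''. Let $\mathsf{Run}$ be the conjunction of
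\begin{gather*}
\start\to(\mrk\land\#\land h_0^+\land\init^+),\\
(\init\land\neg\mrk^+)\to(\init^+\land\blank^+),\\
\#\to\widehat{\#},\qquad \tilde a^+\leftrightarrow a\quad(a\in\Gamma),\\
(\tilde a\land b\land c^+)\to\widehat{\delta(a,b,c)}\quad(a,b,c\in\Gamma,\ b\ne\#),\\
\neg(a\land b^+)\quad(ab\text{ bad}),
\end{gather*}
and let $A=\lozenge\start\land\square(\square C_k\land\Ruler(\Gamma)\land\mathsf{Run})$.

Suppose that $(A,\top)$ has a loop model. Lift the constant line $u_\ast$ to a line with $\start$ at position $0$. This line obeys $\mathsf{Run}$, and its trace is $(k,\Gamma)$-correct by Lemma~\ref{lem:exact}. Its marks are at the multiples of $N$. The first three clauses make the symbols of $\#\kappa_0\#$ true at positions $0,\dots,N$, where $\kappa_0$ is the initial configuration. Suppose that the symbols of $\#\kappa_t\#$ are true at $tN,\dots,(t+1)N$. By the last clause this word has no bad pair, so there is a next configuration $\kappa_{t+1}$ within the cells. The clauses for $\#$, $\tilde a$ and $\delta$, together with correctness, make the symbols of $\#\kappa_{t+1}\#$ true $N$ positions later. By induction, the instance is positive.

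Conversely, let the instance be positive. Take the trace that spells $\#\kappa_0\#\kappa_1\cdots$ from position $0$ and has no symbol of $\Gamma$ at negative positions. Let $\start$ hold only at $0$, $\init$ only at $1,\dots,N-1$, and $\mrk$ at the multiples of $N$. Define $\tilde a$ and $\hat a$ by their intended meanings. This trace is $(k,\Gamma)$-correct and satisfies $\mathsf{Run}$ at every position. Lemma~\ref{lem:exist} therefore gives a tidy loop model of $(A,\top)$.

By Lemma~\ref{lem:twist}, the instance is positive iff $(A\land\Sq,\Tw)$ has a $P$-free model of level $2$. All atoms of this pair lie in $P$, so ``$P$-free'' may be replaced by ``free''. Lemma~\ref{lem:trunc}(2) and Theorem~\ref{thm:shift} complete the reduction.
\end{proof}

\begin{theorem}[Complexity]\label{thm:main}
$\Sat_n(K)$ is PSPACE-complete for $n\le2$ and TOWER-complete for every $n\ge3$.
\end{theorem}

\begin{proof}
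Combine Propositions~\ref{prop:pspace}, \ref{prop:tower} and~\ref{prop:hard} with the PSPACE-hardness of $K$ \cite{Ladner}.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:hard} also concerns basic modal logic alone. Given an $\lan_0$-formula over $Q\cup Q^+$, it is TOWER-hard to decide whether it has a pointed model whose $Q^+$-reduct, after renaming each $q^+$ to $q$, is bisimilar to its $Q$-reduct.
\end{remark}

\section{Global consequence and transitive frames}\label{sec:global}

Decidability in Proposition~\ref{prop:tower} relied on cutting models at a finite depth. We now consider problems for which this is not available, and find the same threshold.

\begin{theorem}[Decidability]\label{thm:dec}
For $n\le2$ and $\Lambda\in\{K,K4,S4\}$, the problems $\Glob_n(\Lambda)$ and $\Sat_n(\Lambda)$ are decidable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:down}, it suffices to show that a pair with a free model of level $1$ over $\Lambda$ has one of computably bounded size. Let $t(w)$ be the set of subformulas of the pair that are true at $w$, and put
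\[
s(w)=\bigl(t(w),\{t(u):wR_1u\}\bigr).
\]
The new model has the states $s(w)$, labelled $t(w)$, and the states $(s(w),t(u))$ for $wR_1u$, labelled $t(u)$. Their number is at most doubly exponential. Atoms are read from the labels, and $R_1$ links $s$ to each state $(s,t)$. Whenever $wR_0w'$, put $s(w)R_0s(w')$. If in addition $wR_1u$, $w'R_1u'$ and $uR_0u'$, put $(s(w),t(u))R_0(s(w'),t(u'))$.

Condition \textsf{back} is immediate. For \textsf{forth}, let $sR_1(s,t)$ and let $sR_0s'$ come from $wR_0w'$. Since $s=s(w)$, some $u$ with $wR_1u$ has $t(u)=t$, and \textsf{forth} in the original model supplies the required edge.

By induction, each state satisfies exactly the subformulas in its label. For $\bx{1}$, use the definition of $s(w)$ and $R_1;R_1=\emptyset$. For $\square$, every new edge comes from an old edge between states with the same labels. Conversely, every old $R_0$-edge from $w$ gives a new edge from $s(w)$, and every old $R_0$-edge from $u$ gives, by \textsf{back}, a new edge from $(s(w),t(u))$.

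Reflexivity is inherited. If the original $R_0$ is transitive, formulas $\square C$ pass from label to label along new edges. We may then replace the new $R_0$ by its transitive closure without affecting the induction or the zigzag conditions.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:undec}
Let $n\ge3$, and let $\Lambda$ be a normal logic contained in $GL$ or in $Grz$. Then $\Glob_n(\Lambda)$ is undecidable. If moreover $K4\subseteq\Lambda$, then $\Sat_n(\Lambda)$ is undecidable. In particular, satisfiability at level $3$ is undecidable over $K4$, $S4$, $GL$ and $Grz$.
\end{theorem}

\begin{proof}
A two-counter machine has an initial control state and a finite set $\Delta$ of transitions between control states. Each transition has an operation $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$, with $j\in\{1,2\}$. The second requires counter $j$ to be positive, and the third requires it to be zero. It is undecidable whether there is an infinite run from the initial control state with both counters zero \cite{Minsky}.

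Let $Q=\Delta\cup\{\start,x_1,y_1,x_2,y_2\}$, and take atoms $r$ and $\ctl$ outside $P=Q\cup Q^+\cup\{o\}$. Put
\[
\boxminus C=(r\to\square(\neg r\to C))\land(\neg r\to\square(r\to C)),\qquad D_m=\boxminus^m\bot.
\]
Since $\boxminus$ is monotone, $D_m\to D_{m+1}$ is valid. In a loop model, $S$ is a zigzag preserving $r$, so $S$-related states agree on every $D_m$. The atom $x_j$ will stand for $D_m$ after $m$ increments of counter $j$, and $y_j$ for $D_m$ after $m$ decrements.

Let $A=\lozenge(\ctl\land\start\land\bigvee\Delta_0)$, where $\Delta_0$ is the set of transitions leaving the initial control state. Let $B$ be the conjunction of the following formulas, for $\theta\in\Delta$ and $j\in\{1,2\}$:
\begin{enumerate}
\item $\start\to(\square\start\land\neg x_j\land\neg y_j)$ and $\theta\to\square\theta$;
\item $(\ctl\land\theta)\to\bigvee\{\eta^+:\eta\in\Delta\text{ begins where }\theta\text{ ends}\}$;
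\item $\theta\to(x_j^+\leftrightarrow\boxminus x_j)$ if $\theta$ performs $\mathrm{inc}_j$, and $\theta\to(x_j^+\leftrightarrow x_j)$ otherwise;
\item $\theta\to(y_j^+\leftrightarrow\boxminus y_j)$ if $\theta$ performs $\mathrm{dec}_j$, and $\theta\to(y_j^+\leftrightarrow y_j)$ otherwise;
\item $(\ctl\land\theta)\to\lozenge(x_j\land\neg y_j)$ if $\theta$ performs $\mathrm{dec}_j$;
\item $\theta\to(x_j\to y_j)$ if $\theta$ performs $\mathrm{zero}_j$;
\item $\ctl\to\lozenge(\boxminus y_j\land\neg y_j)$.
\end{enumerate}
For a sequence $\theta_0,\theta_1,\dots$ of transitions, let $a_j(i)$ and $b_j(i)$ count the operations $\mathrm{inc}_j$ and $\mathrm{dec}_j$, respectively, among $\theta_0,\dots,\theta_{i-1}$.

\emph{From a loop model to a run.} Take any loop model of $(A,B)$. Lemma~\ref{lem:lift} gives a line $(u_i)$ with $u_0$ witnessing $A$, and $\ctl$ holds along it. By clause 2, there are consecutive transitions $\theta_0\in\Delta_0,\theta_1,\dots$ with $u_i\models\theta_i$. Let $U_i$ be the set of states reachable from $u_i$ in zero or more $R_0$-steps. By clause 1, $\theta_i$ holds throughout $U_i$. We claim that, for $i\ge0$,
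\[
x_j\leftrightarrow D_{a_j(i)}\quad\text{and}\quad y_j\leftrightarrow D_{b_j(i)}\quad\text{hold throughout }U_i.
\]
For $i=0$ this follows from clause 1. If it holds for $i$, clause 3 makes $x_j^+\leftrightarrow D_{a_j(i+1)}$ true throughout $U_i$. For each $v'\in U_{i+1}$, repeated use of \textsf{back} gives $v\in U_i$ with $vSv'$. Then
\[
v'\models x_j\iff v\models x_j^+\iff v\models D_{a_j(i+1)}\iff v'\models D_{a_j(i+1)}.
\]
The case of $y_j$ is the same, by clause 4.

Write $a=a_j(i)$ and $b=b_j(i)$. If $\theta_i$ performs $\mathrm{dec}_j$, clause 5 gives a state satisfying $D_a\land\neg D_b$, so $a>b$. In particular, the counter values $a_j(i)-b_j(i)$ never become negative. If $\theta_i$ performs $\mathrm{zero}_j$, clause 7 gives a state of $U_i$ satisfying $D_{b+1}\land\neg D_b$. By clause 6 it refutes $D_a$, so $a\le b$ and the counter is zero. Thus the $\theta_i$ form an infinite run.

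\emph{From a run to a tidy loop model.} Given an infinite run $\theta_0,\theta_1,\dots$, take the states $u_\ast$ and $(i,\xi)$ for $i\in\Z$ and ordinals $\xi\le\omega$. Let $u_\ast$ see all other states, and put $(i,\xi)R_0(i,\zeta)$ iff $\xi>\zeta$. This is a frame for $GL$, and its reflexive closure is a frame for $Grz$. What follows applies to both.

Make $\ctl$ true at the states $(i,\omega)$, and $r$ at the states $(i,m)$ with $m$ finite and odd. By induction on $m$, the formula $D_m$ holds exactly at the states $(i,\xi)$ with $\xi<m$. For $i\ge0$, make the following atoms true at $(i,\xi)$: $\theta_i$ always, $\start$ if $i=0$, $x_j$ if $\xi<a_j(i)$, and $y_j$ if $\xi<b_j(i)$. Atoms of $Q$ are false in all other cases. Let $f$ fix $u_\ast$ and send $(i,\xi)$ to $(i+1,\xi)$. Make $q^+$ true at $u$ iff $q$ is true at $f(u)$, and make all remaining atoms false.

This is a tidy loop model in which the atoms of $Q\cup Q^+$ are persistent. The state $(0,\omega)$ witnesses $A$. Clauses 1--4 hold by construction. Clauses 5 and 6 hold because the run is legal, with $(i,b_j(i))$ as the witness in clause 5. The same state witnesses clause 7 for $i\ge0$, and $(i,0)$ does so for $i<0$.

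\emph{The reduction.} Apply the translation of Lemma~\ref{lem:up}, at level $2$, to $(A\land\Sq,\ B\land\Tw)$, and call the resulting pair $(A',B')$. If there is an infinite run, Lemmas~\ref{lem:twist}(2) and~\ref{lem:up} give harmonic models of $(A',B')$ of level $3$ over $GL$ and over $Grz$. One of these is over $\Lambda$. Conversely, any harmonic model of $(A',B')$ of level $3$ yields a loop model of $(A,B)$, by Lemmas~\ref{lem:up} and~\ref{lem:twist}(1), and hence an infinite run. So $\Glob_3(\Lambda)$ is undecidable.

Finally, let $K4\subseteq\Lambda$. By transitivity and Lemma~\ref{lem:sort}, the formula
\[
A'\land\square^{\le1}\bx{1}^{\le1}\bx{2}^{\le1}\bx{3}^{\le1}B'
\]
holds at a state iff $A'$ holds there and $B'$ holds throughout the submodel it generates. So this formula is satisfiable over $\Lambda$ iff $(A',B')$ has a model over $\Lambda$, and $\Sat_3(\Lambda)$ is undecidable. Both bounds pass to all higher levels.
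\end{proof}

\section{Related work}\label{sec:related}

The closest work is \cite{BSY}, which contains level $1$ over $K$: its semantics, its calculus and its PSPACE bound. Lemma~\ref{lem:down} is the translation of that paper, carried to an arbitrary level. The formula $H$ there reduces to the persistence of one atom. At higher levels that atom need not be respected by the remaining bisimulations, and Lemma~\ref{lem:up} shows that this is enough to encode every valuation.

In many-dimensional modal logic \cite{GKWZ}, \textsf{forth} and \textsf{back} are known as the Church--Rosser property and left commutativity. They are the axioms associated with expanding products \cite{KZ,GKWZ06}; see \cite{CFJS} for recent work on two-dimensional frames satisfying them. Free models of level $1$ are close to models of one-variable first-order modal logic with expanding domains. Accordingly, the procedure in Proposition~\ref{prop:pspace} parallels Hampson's PSPACE bound for that logic \cite{Hampson}, and the filtration in Theorem~\ref{thm:dec} is the familiar one for products with $S5$ \cite{GKWZ}. Proposition~\ref{prop:tower} follows the finite depth method of Gabbay and Shehtman \cite{GS}. We claim no novelty for these three techniques.

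The known lower bounds for products use resources that are absent here. G\"oller, Jung and Lohrey \cite{GJL} prove that $K\times K$ is non-elementary, but it becomes elementary once the nesting depth of either modality is bounded. The undecidability results for products of transitive logics in \cite{GKWZ05} likewise require unbounded depth in two dimensions. In our frames, every relation except $R_0$ occurs at most once on a path. Hirsch, Hodkinson and Kurucz \cite{HHK} prove that all logics between $K^3$ and $S5^3$ are undecidable. Our logics do not contain $K^3$, and over $K$ they are decidable at every level. Lemma~\ref{lem:twist} in fact exploits the difference from products: in a product, a square extends to a cube along every edge in a third direction, whereas our square need not.

Once a time axis is available, we rely on established coding ideas. The nested counters come from Stockmeyer \cite{Stockmeyer}, and were used for knowledge and time by Halpern and Vardi \cite{HV}. Representing counter values by formulas that measure depth is standard \cite{CZ}. The operator $\boxminus$ is a variant of the alternating-colour device in \cite{GKWZ05}, and recording increments and decrements separately follows Hampson and Kurucz \cite{HK}.

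Finally, logics with bisimulation quantifiers \cite{French} can also be undecidable. Their operators range over all models that are bisimilar up to some atoms. Our lower bounds use three given bisimulations, each preserving every atom.

\section{Conclusion}\label{sec:conclusion}

\paragraph{Recap.} We have iterated the passage from a modal logic to the logic of its bisimulations, and axiomatised every level. Over arbitrary frames, two steps leave satisfiability PSPACE-complete, and three or more make it TOWER-complete. At the same point, global consequence becomes undecidable over $K$, $K4$ and $S4$, and so does satisfiability over $K4$ and $S4$.

\paragraph{Discussion.} In \cite{BSY}, the absence of grids is attributed to the fact that $\bx{b}$ cannot be chained indefinitely. Our results show that bounded chaining alone does not protect the higher levels. At level $3$, a path has at most three bisimulation steps. But \textsf{back} produces states against the direction of a bisimulation, so a square of bisimulations can be circled any number of times. One step of the construction pays for removing harmony, and two more build the square. This is why the threshold is three.

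\paragraph{Open challenges.} We have not determined the exact complexity of the decidable problems in Theorem~\ref{thm:dec}, nor that of $\Sat_3(K)$ at a fixed $\square$-depth. Our lower bounds use frames of unbounded depth, so they leave the hierarchy over $S5$ open. It would also be interesting to iterate the logics of simulations and of refinements, since lines can no longer be lifted round the square when \textsf{back} or \textsf{forth} is missing.

\end{document}
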